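# Optimal Error Exponents for Least-Squares Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caponnetto and De Vito found the minimax rate of regression in a reproducing kernel Hilbert space under source and capacity conditions. Their criterion is the confidence function, the minimax probability that the excess risk is larger than $\varepsilon$. We determine the exponential decay of this function, including the constant in the exponent, for all small accuracies of at least the minimax order. For real outputs and source exponent $c>1$ the result holds on their own infinite-dimensional priors, for every bounded kernel; it also extends to vector-valued outputs. The exponent is a Legendre transform defined by a one-parameter family of effective dimensions, and it is positive exactly above Pinsker's bound. It is attained by an explicit spectral filter, with no knowledge of the marginal distribution. The regularized least-squares algorithm with the usual order of regularization has a strictly smaller exponent.

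*Key words and phrases:* Learning theory, Confidence function, Large deviations, Spectral algorithms.

## 1. Introduction

This paper is about the probability that a kernel regression algorithm misses a prescribed accuracy. Caponnetto and De Vito [2] considered priors $\mathcal P(b,c)$, where $b$ describes the decay of the kernel eigenvalues and $c$ the regularity of the target. For $1<c\le2$ they proved that regularized least squares (RLS) with $\ell$ examples has excess risk of order $a_\ell=\ell^{-bc/(bc+1)}$, and that no algorithm has a better order. Their proof bounds the probability of exceeding $\tau a_\ell$ by $6\exp(-\sqrt\tau/C)$ for large $\ell$.

This rate has since been obtained for general spectral algorithms [1], [9], for rougher targets [5], [20], [23], for infinite-dimensional outputs [13], and for heavy-tailed noise [15]. These results leave a constant factor undetermined. For bounded outputs, DeVore, Kerkyacharian, Picard and Temlyakov [4], [21] placed the confidence function between two exponentials $e^{-C\ell\varepsilon}$ with different constants, for $\varepsilon$ above a large multiple of the rate. General lower bounds on minimax quantiles, again up to constants, are developed in [11].

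Exact constants are known for the *expected* risk. Pinsker [17] found the constant for Gaussian white noise, Nussbaum [16] for spline regression, Meister [12] for functional linear regression with unknown design, and Lu, Ding, Zhang and Lin [10] for kernels on high-dimensional spheres. These results do not determine the probability of a larger error. Exact large deviation asymptotics were obtained by Korostelev [8] for Gaussian regression over Hölder classes, with pointwise or uniform loss.

We find the exact exponent for the excess risk. Under its most explicit hypotheses, our main result says that the confidence function at accuracy $\tau a_\ell$ is

$$\exp\left(-(E(\tau)+o(1))\,\ell^{1/(bc+1)}\right),$$

with the function $E$ given in (10). Pinsker's constant is the point where $E$ becomes positive, and our contribution is the rest of the curve. As far as we know, this curve has not been determined before even for Gaussian white noise. The filter that attains it depends on the required confidence, and Pinsker's filter is a limiting case.

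Several tools come from earlier work. The upper bound uses the Gaussian linearization of quadratic forms of [7], [19], and operator perturbation arguments as in [1]. The lower bound combines Pinsker's Gaussian priors, the two-valued outputs of [2], [4], and the change of channel behind the sphere-packing bound of information theory [6], [18]. The main new step is a pair of filter and auxiliary channel for which the two bounds coincide.

Section 2 recalls the problem and Section 3 gives the assumptions. The algorithm and the theorems are in Section 4, and the proofs are in Section 5.

## 2. Learning from Examples

Let $X$ be a Polish space and $Y$ a real separable Hilbert space. A training set $\mathbf z=(\mathbf x,\mathbf y)$ consists of $\ell$ independent examples from a distribution $\rho$ on $X\times Y$, whose marginal on $X$ is denoted by $\rho_X$ or $\nu$. The expected risk of $f:X\to Y$ is

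$$\mathcal E[f]=\int\|f(x)-y\|_Y^2\,d\rho(x,y).$$

Let $f_{\mathcal H}$ minimize the risk over a Hilbert space $\mathcal H$ of functions. For a prior $\mathcal P$, the *confidence function* is

$$\mathrm{AC}_\ell(\varepsilon)=\inf_{f_\ell}\ \sup_{\rho\in\mathcal P}\ \mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[f^\ell_{\mathbf z}]-\mathcal E[f_{\mathcal H}]>\varepsilon\big],$$

where $f_\ell:\mathbf z\mapsto f_{\mathbf z}^\ell$ ranges over the measurable maps into $\mathcal H$. The RLS estimator $f_{\mathbf z}^\lambda$ minimizes $\ell^{-1}\sum_i\|f(x_i)-y_i\|_Y^2+\lambda\|f\|_{\mathcal H}^2$.

Throughout, we write

$$q=bc,\qquad m=\ell^{1/(q+1)},\qquad\lambda_\ell=m^{-b},\qquad a_\ell=\lambda_\ell^c=m/\ell .$$

For real outputs, $1<b<\infty$ and $1<c\le2$, Theorems 1 and 2 of [2] give

$$\lim_{\tau\to\infty}\limsup_{\ell\to\infty}\mathrm{AC}_\ell(\tau a_\ell)=0,\qquad\lim_{\tau\to0}\liminf_{\ell\to\infty}\mathrm{AC}_\ell(\tau a_\ell)=1,\tag{1}$$

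and the first limit is achieved by $f_{\mathbf z}^{\lambda_\ell}$. We shall replace (1) by an asymptotic formula for the *error exponent* $-\log\mathrm{AC}_\ell(\varepsilon)$.

## 3. Notations and Assumptions

The assumption on the hypothesis space is that of [2].

**Hypothesis 1.** *The space $\mathcal H$ is separable, and $f(x)=K_x^*f$ for operators $K_x:Y\to\mathcal H$ with $\operatorname{Tr}(K_x^*K_x)\le\kappa$. The maps $(x,t)\mapsto\langle K_tv,K_xv'\rangle$ are measurable for all $v,v'\in Y$.*

Fix $M,\Sigma>0$ and put $\Psi(t)=e^t-t-1$. Define $\sigma_*>0$ by

$$\Psi(\sigma_*/M)=\Sigma^2/(2M^2),$$

and fix $0<\sigma\le\sigma_*$.

**Hypothesis 2.** *We have $\mathbb E\|y\|_Y^2<\infty$, and a minimizer $f_{\mathcal H}\in\mathcal H$ exists. For almost all $x$ and all unit vectors $v\in Y$, the residual $\xi=y-f_{\mathcal H}(x)$ satisfies*

$$\mathbb E\big[\langle\xi,v\rangle^2\mid x\big]\le\sigma^2,\qquad\mathbb E\big[\Psi(|\langle\xi,v\rangle|/M)\mid x\big]\le\frac{\Sigma^2}{2M^2}.\tag{2}$$

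The regression function need not belong to $\mathcal H$, so $\mathbb E[\xi\mid x]$ may be nonzero. Let

$$T=\int K_xK_x^*\,d\nu(x)=\sum_nt_n\langle\cdot,e_n\rangle e_n,\qquad T_{\mathbf x}=\frac1\ell\sum_{i=1}^\ell K_{x_i}K_{x_i}^*,$$

with $t_1\ge t_2\ge\dots>0$. The functions $\varphi_n=t_n^{-1/2}e_n$ are orthonormal in $L^2(\nu;Y)$, whose norm is $\|\cdot\|_\nu$. Since $f_{\mathcal H}$ is a minimizer, every $f\in\mathcal H$ satisfies

$$\mathbb E\langle f(x),\xi\rangle=0,\qquad\mathcal E[f]-\mathcal E[f_{\mathcal H}]=\|f-f_{\mathcal H}\|_\nu^2=\|\sqrt T(f-f_{\mathcal H})\|_{\mathcal H}^2.\tag{3}$$

**Definition 1.** Fix $R,\alpha,\beta>0$, $1<b<\infty$, $c\ge1$, and $0<\gamma\le1$ with $\gamma<c$. The prior $\mathcal P$ consists of the distributions satisfying Hypothesis 2 and the following conditions:

(i) $f_{\mathcal H}=T^{(c-1)/2}g$ with $\|g\|_{\mathcal H}^2\le R$;

(ii) $\alpha\le n^bt_n\le\beta$ for all $n\ge1$;

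(iii) $\|K_x^*(T+\lambda)^{-1}K_x\|\le\kappa\lambda^{-\gamma}$ for almost all $x$ and all $\lambda>0$.

A marginal satisfying (ii) and (iii) is called *admissible*. We assume that one exists.

**Remark 1.** If $c>1$ we can take $\gamma=1$, and then (iii) follows from Hypothesis 1. Since $t\mapsto\Psi(\sqrt t)$ is convex, the second condition in (2) implies the first with $\sigma=\sigma_*$. Hence, for $1<c\le2$, $\gamma=1$ and $\sigma=\sigma_*$, our prior contains the prior $\mathcal P(b,c)$ of [2], and *the two are equal when $Y=\mathbb R$*. For $c=1$, condition (iii) is an embedding assumption of the type used in [5]. Remark 3 shows that it cannot be omitted.

## 4. Upper and Lower Exponents

For $0\le u\le1$ and $s>0$ define

$$w(u,s)=\frac{(1-s)_+}{1+\sqrt{s(1-u+us)}},\qquad h(u,s)=\frac1u\log\frac1{1-u\,w(u,s)^2},\tag{4}$$

with $h(0,s)=w(0,s)^2$. The filter $w(0,s)=(1-\sqrt s)_+$ is Pinsker's, while $w(1,s)=(1-s)_+/(1+s)$. We introduce the effective dimensions and the associated risks

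$$\mathcal N_u(\lambda)=\sum_nh\big(u,(\lambda/t_n)^c\big),\qquad r_\ell(u,\nu)=\inf_{\lambda>0}\Big\{R\lambda^c+\frac{\sigma^2\mathcal N_u(\lambda)}\ell\Big\}.\tag{5}$$

The error exponent will be

$$\mathcal I_\ell(\nu,\varepsilon)=\frac\ell{2\sigma^2}\sup_{0\le u\le1}u\,\big(\varepsilon-r_\ell(u,\nu)\big).\tag{6}$$

It lies between $0$ and $\ell\varepsilon/(2\sigma^2)$.

We now describe the algorithm. Given a small accuracy $\varepsilon$, put

$$\delta=1/\log(1/\varepsilon),\qquad\mu=\delta\varepsilon^{1/c}.\tag{7}$$

1. Form the empirical operator $T_0$ of the first $\lceil\delta\ell\rceil$ inputs, with eigenvalues $\hat t_j$ and orthonormal eigenvectors $\hat e_j$. Define $\widehat{\mathcal N}_u$ by (5), with $\hat t_j$ in place of $t_n$.
2. Let $(u,\lambda)$ be the lexicographically smallest maximizer of $u(\varepsilon-R\lambda^c-\sigma^2\widehat{\mathcal N}_u(\lambda)/\ell)$ on $[0,1]\times[\mu,(\varepsilon/R)^{1/c}]$.
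3. Fit the remaining examples by ordinary least squares on the functions $\psi_j=\hat t_j^{-1/2}\hat e_j$ with $\hat t_j>\lambda$. Let $\hat\vartheta$ be the coefficient vector, of minimal norm if it is not unique.
4. Return $\hat f_{\mathbf z}=\sum_jw\big(u,(\lambda/\hat t_j)^c\big)\hat\vartheta_j\psi_j$.

The algorithm uses $\varepsilon,c,R,\sigma$ and the kernel. It does not use $\nu,b,\alpha,\beta$ or $\gamma$.

Fix an arbitrarily small $\underline\tau>0$. From now on we assume

$$\varepsilon\ge\underline\tau\,a_\ell.\tag{8}$$

The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly over $\ell$ satisfying (8) and over admissible marginals. Constants $C$ depend only on $\underline\tau$, $\kappa$ and the parameters of the prior.

**Theorem 1.** *For all sufficiently small $\varepsilon$ and every $\rho\in\mathcal P$,*

$$\mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[\hat f_{\mathbf z}]-\mathcal E[f_{\mathcal H}]>\varepsilon\big]\le\exp\Big(-\mathcal I_\ell(\rho_X,\varepsilon)+\frac{C\ell\varepsilon}{\sqrt{\log(1/\varepsilon)}}\Big).$$

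The next theorem shows that this exponent cannot be improved at any marginal, even by an algorithm that knows the marginal.

**Theorem 2.** *Assume that $Y=\mathbb R$, or that a real Gaussian variable $N(0,\sigma^2)$ satisfies the second condition in (2). For admissible $\nu$, let $\mathrm{AC}_\ell(\nu,\varepsilon)$ be the confidence function of $\{\rho\in\mathcal P:\rho_X=\nu\}$. Then:*

(i) *$\mathrm{AC}_\ell(\nu,\varepsilon)\ge\exp\big(-\mathcal I_\ell(\nu,\varepsilon)-o(\ell\varepsilon)\big)$.*

(ii) *For each $\eta>0$ there is $C_\eta$ such that $\mathrm{AC}_\ell(\nu,\varepsilon)\ge1-e^{-\ell\varepsilon/C_\eta}$ whenever $\varepsilon$ is sufficiently small and $\varepsilon\le(1-\eta)r_\ell(0,\nu)$.*

To make the exponent explicit, put

$$H(u)=\int_0^1h(u,x^q)\,dx,\qquad\tau_u=(q+1)(R\beta^c)^{1/(q+1)}\Big(\frac{\sigma^2H(u)}q\Big)^{q/(q+1)},\tag{9}$$

$$E(\tau)=\frac1{2\sigma^2}\max_{0\le u\le1}u\,(\tau-\tau_u).\tag{10}$$

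The function $H$ is continuous and nondecreasing, with

$$H(0)=\frac{q^2}{(q+1)(q+2)},\qquad H(1)=\int_0^1\log\frac{(1+x^q)^2}{4x^q}\,dx .$$

Thus $\tau_0$ is Pinsker's constant. The function $E$ is convex, vanishes on $[0,\tau_0]$, and is strictly increasing on $[\tau_0,\infty)$. Our main result follows from the two preceding theorems.

**Theorem 3.** *Under the assumption of Theorem 2,*

$$-\log\mathrm{AC}_\ell(\varepsilon)=\inf_{\nu\ \mathrm{admissible}}\mathcal I_\ell(\nu,\varepsilon)+o(\ell\varepsilon).$$

*In particular:*

(i) *If $\varepsilon\to0$ and $\varepsilon/a_\ell\to\infty$, then $-\log\mathrm{AC}_\ell(\varepsilon)\sim\ell\varepsilon/(2\sigma^2)$.*

(ii) *If some admissible marginal has $n^bt_n\to\beta$, then $-\log\mathrm{AC}_\ell(\varepsilon)=mE(\varepsilon/a_\ell)+o(\ell\varepsilon)$. Hence, for every $\tau>0$,*

$$\lim_{\ell\to\infty}\frac{-\log\mathrm{AC}_\ell(\tau\ell^{-bc/(bc+1)})}{\ell^{1/(bc+1)}}=E(\tau).$$

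*Moreover, $\mathrm{AC}_\ell(\tau a_\ell)\to1$ for every $\tau<\tau_0$.*

By Remark 1, the theorem applies with $\sigma=\sigma_*$ to the prior $\mathcal P(b,c)$ of [2], for real outputs, $b<\infty$ and $c>1$.

**Remark 2.** In case (ii), suppose that $m/C\le\log(1/\eta)=o(\ell)$. The best accuracy that can be guaranteed with probability $1-\eta$ is

$$(1+o(1))\min_{0<u\le1}\Big\{\tau_u\,\ell^{-bc/(bc+1)}+\frac{2\sigma^2\log(1/\eta)}{u\,\ell}\Big\}.$$

Indeed, the minimum is the solution of $mE(\varepsilon/a_\ell)=\log(1/\eta)$, and it has order $\log(1/\eta)/\ell$. Since $E$ is convex and $E(0)=0$, a relative change in $\varepsilon$ produces at least the same relative change in the exponent.

Smoothing splines are known to miss Pinsker's constant in mean square [3]. The next result shows that RLS, tuned as in [2] up to a constant factor, misses the optimal exponent at every $\tau>\tau_0$.

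**Theorem 4.** *Let $Y=\mathbb R$ and $A\ge1$. There is $\Delta>0$ such that, for every $\tau>0$, every admissible $\nu$, and every choice of $\lambda'\in[\lambda_\ell/A,A\lambda_\ell]$,*

$$\sup_{\rho\in\mathcal P,\ \rho_X=\nu}\mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[f_{\mathbf z}^{\lambda'}]-\mathcal E[f_{\mathcal H}]>(\tau+\Delta)a_\ell\big]\ge\exp\big(-\mathcal I_\ell(\nu,\tau a_\ell)-o(m)\big).$$

We may take $\Delta<\tau_0$. In case (ii) of Theorem 3, the normalized exponent of RLS at $\tau>\tau_0$ is then at most $E(\tau-\Delta)<E(\tau)$.

**Remark 3.** Theorem 3 is false for $c=\gamma=1$. Take $X=\mathbb N$, the kernel $\kappa\mathbf 1_{\{x=t\}}$, and $\nu(n)$ proportional to $n^{-b}$. Let $n$ be the largest integer with $R\kappa\,\nu(n)>\varepsilon$. The noiseless targets $\pm\sqrt{R\kappa}\,\mathbf 1_{\{n\}}$ have squared norm $R$. If $n$ is not sampled, they produce the same data, and every estimate has excess risk above $\varepsilon$ for one of them. Therefore

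$$\mathrm{AC}_\ell(\varepsilon)\ge\tfrac12(1-\nu(n))^\ell=\exp\big(-(1+o(1))\ell\varepsilon/(R\kappa)\big),$$

which contradicts Theorem 3(i) when $R\kappa>2\sigma^2$.

## 5. Proofs

We always take $\varepsilon$ sufficiently small. From (7), (8) and $\gamma<c$ we have

$$\ell\varepsilon\ge\varepsilon^{-1/q}/C,\qquad\varepsilon\mu^{-\gamma}=o(\delta^j)\quad\text{for every fixed }j.\tag{11}$$

Condition (iii) of Definition 1 gives, for almost all $x$ and all $f\in\mathcal H$,

$$\|f(x)\|_Y^2\le\kappa\mu^{-\gamma}\langle(T+\mu)f,f\rangle.\tag{12}$$

### 5.1. *Preliminary Results*

**Proposition 1.** *The functions $w$ and $h$ are continuous, nondecreasing in $u$ and nonincreasing in $s$. For $0<s<1$, the function $w=w(u,s)$ is strictly decreasing in $s$, we have $h(u,s)\le\log(1/s)$, and*

$$(1-w)^2=s(1-uw^2),\qquad1-\sqrt s\le w\le1-s,\qquad1-w\le s+\sqrt{s(1-u+s)}.\tag{13}$$

*Moreover, the numbers*

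$$p=\frac w{1-w},\qquad v=\frac w{1-uw},\qquad\tilde p=w^2(1+p)+v\tag{14}$$

*satisfy*

$$\frac{(1-w)\tilde p}v=1-uw^2,\qquad s\tilde p=(1-w)v\le1,\qquad\frac1p-\frac1{\tilde p}=us.\tag{15}$$

*Proof.* The number $w$ is the smaller root of $(1+su)w^2-2w+1-s=0$, which is the identity in (13). The other properties of $w$ are read from (4). Those of $h$ follow from $h=\sum_{j\ge1}u^{j-1}w^{2j}/j$ and $h(1,s)=\log((1+s)^2/(4s))$. Finally,

$$\tilde p=\frac{w(1-uw^2)}{(1-w)(1-uw)},$$

and substituting $s=(1-w)^2/(1-uw^2)$ gives (15). $\square$

**Proposition 2.** *Every admissible marginal satisfies $r_\ell(u,\nu)\le\tau_ua_\ell$. If $n^bt_n\to\beta$, then $r_\ell(u,\nu)/a_\ell\to\tau_u$ uniformly in $u$.*

*Proof.* Put $k=(\beta/\lambda)^{1/b}$. By monotonicity, $\mathcal N_u(\lambda)\le\sum_nh(u,(n/k)^q)\le kH(u)$. The first claim follows from

$$\min_{k>0}\big\{R\beta^ck^{-q}+\sigma^2kH(u)/\ell\big\}=\tau_ua_\ell.$$

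For the second, fix $\beta'<\beta$ and $\eta>0$, and let $t_n\ge\beta'n^{-b}$ for $n\ge n_0$. With $k=(\beta'/\lambda)^{1/b}$, for all small $\lambda$,

$$\mathcal N_u(\lambda)\ge k\int_{n_0/k}^1h(u,x^q)\,dx\ge(1-\eta)kH(u).$$

This is uniform in $u$, because $h(u,x^q)\le q\log(1/x)$ and $H(u)\ge H(0)>0$. For large $\ell$ only small $\lambda$ matter in (5). Minimize over $k$, and then let $\beta'\to\beta$ and $\eta\to0$. $\square$

In particular,

$$\frac\ell{2\sigma^2}(\varepsilon-\tau_1a_\ell)\le mE(\varepsilon/a_\ell)\le\mathcal I_\ell(\nu,\varepsilon)\le\frac{\ell\varepsilon}{2\sigma^2}.\tag{16}$$

We use the following Bernstein inequality. It is [22, Theorem 7.7.1] applied to both signs; the passage from matrices to operators is as in [14].

**Proposition 3.** *Let $U_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|U_i\|\le L$ and $\sum_i\mathbb EU_i^2\le V$, where $V\ne0$ has finite trace. For $t\ge\|V\|^{1/2}+L/3$,*

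$$\mathbb P\Big[\Big\|\sum_iU_i\Big\|>t\Big]\le8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$

We call a sample of inputs *regular* if its empirical operator satisfies

$$\pm(T_{\mathbf x}-T)\le\delta(T+\mu),\qquad\|T_{\mathbf x}-T\|\le(1+\kappa)\sqrt\varepsilon/\delta.\tag{17}$$

**Proposition 4.** *A sample of size $N\ge\delta\ell$ is regular with probability at least $1-e^{-\ell\varepsilon/(C\delta)}$.*

*Proof.* For $t>0$ apply Proposition 3 to

$$U_i=(T+t)^{-1/2}(K_{x_i}K_{x_i}^*-T)(T+t)^{-1/2}.$$

We can take $L=\kappa t^{-\gamma}$ and $V=NL\,(T(T+t)^{-1}+P)$, where $P$ is a rank-one orthogonal projection. Then $NL\le\|V\|\le2NL$. For $0<d\le1$ with $Nd^2\ge4L$ we obtain

$$\mathbb P\Big[\Big\|\frac1N\sum_iU_i\Big\|>d\Big]\le8(1+\kappa/t)\,e^{-Nd^2/(5L)}.$$

Use this with $(t,d)=(\mu,\delta)$ and with $(t,d)=(1,\sqrt\varepsilon/\delta)$. By (11), $Nd^2/L\ge\ell\varepsilon/(\kappa\delta)$ in both cases. The logarithm of the prefactor is at most $C/\delta=o(\ell\varepsilon/\delta)$. $\square$

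We also need three facts about powers of positive operators $A,B$ of norm at most $\kappa$. The Löwner–Heinz inequality says that $A\le B$ implies $A^\omega\le B^\omega$ for $0\le\omega\le1$, with no restriction on the norms. Applied to $A\le B+\|A-B\|$, it gives $\|A^\omega-B^\omega\|\le\|A-B\|^\omega$. For $\omega>1$, the binomial series $(1-x)^\omega=\sum_jc_jx^j$ has $\sum_jj|c_j|<\infty$, which gives a Lipschitz bound. Thus, for $\omega>0$,

$$\|A^\omega-B^\omega\|\le C\|A-B\|^{\min(\omega,1)}.\tag{18}$$

### 5.2. *Upper Bound*

We condition on the first subsample, reduce the excess risk to a quadratic form in the noise, and compute an exponential moment of that form.

*Proof of Theorem 1.* Let $N=\ell-\lceil\delta\ell\rceil$, and let $T_1$ be the empirical operator of the second subsample. Fix a regular first subsample. This fixes $u$, $\lambda$ and $\psi_1,\dots,\psi_k$. Put

$$s_j=(\lambda/\hat t_j)^c,\qquad w_j=w(u,s_j),\qquad W=\operatorname{diag}(w_j).$$

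Write $f_{\mathcal H}=\sum_j\vartheta_j\psi_j+f_\perp$, where $f_\perp$ is orthogonal in $\mathcal H$ to the $\psi_j$. Define $S=\max(T_0,\lambda)$ by spectral calculus. The $\psi_j$ are orthonormal for $\langle S\cdot,\cdot\rangle$, and $Sf_\perp=\lambda f_\perp$. Since $T_0+\mu\le2S$, (17) gives

$$T+\mu\le3S,\qquad T\le(1+3\delta)S,\qquad\hat t_n\le(1+\delta)t_n+\delta\mu.\tag{19}$$

Put $\varrho^2=\ell\varepsilon/\delta$. By (19) and (11),

$$k\le(2\beta/\mu)^{1/b}\le C\delta^{-1/b}\ell\varepsilon=o(\varrho^2).\tag{20}$$

*Step 1. The source condition in the empirical basis.* Let $\omega=(c-1)/2$. We claim that

$$\sum_js_j\vartheta_j^2+\lambda\|f_\perp\|_{\mathcal H}^2=\lambda^c\|S^{-\omega}f_{\mathcal H}\|_{\mathcal H}^2\le R\lambda^c+C\delta\varepsilon.\tag{21}$$

The equality follows from the definitions. Recall that $R\lambda^c\le\varepsilon$. If $c\le2$, then (19) and the Löwner–Heinz inequality give $\|S^{-\omega}T^\omega\|^2\le1+3\delta$, which proves (21). If $c>2$, then $\|S^{-\omega}T_0^\omega\|\le1$, (17) and (18) give

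$$\lambda^{c/2}\|S^{-\omega}T^\omega\|\le\lambda^{c/2}+C\sqrt\lambda\,(\sqrt\varepsilon/\delta)^{\min(\omega,1)}.$$

Here $1/c+\min(\omega,1)>1$, so the last term is at most $\delta\sqrt\varepsilon$. This proves (21) in that case too.

*Step 2. The noise.* Define

$$\varsigma_1^2=\frac{(1+3\delta)(\sigma^2+M\Sigma^2\delta)}N,\qquad\Xi_j=\frac1{N\varsigma_1}\sum_i\langle\psi_j(x_i),\xi_i\rangle,$$

where the sum is over the second subsample. Note that $\varsigma_1^2=(1+O(\delta))\sigma^2/\ell$. We claim that

$$\mathbb Ee^{\langle a,\Xi\rangle}\le e^{\|a\|^2/2}\qquad\text{for }a\in\mathbb R^k,\ \|a\|\le4\varrho.\tag{22}$$

Let $f=(N\varsigma_1)^{-1}\sum_ja_j\psi_j$. By (11), (12) and (19), $\|f(x)\|_Y^2\le C\varepsilon\mu^{-\gamma}/\delta\le\delta^2$. Expand the exponential, using the first condition in (2) for the quadratic term and the second for the higher terms. This gives

$$\mathbb E\big[\Psi(\langle f(x),\xi\rangle)\mid x\big]\le\frac{\sigma^2}2\|f(x)\|_Y^2+(M\|f(x)\|_Y)^3\frac{\Sigma^2}{2M^2}\le\frac{\sigma^2+M\Sigma^2\delta}2\|f(x)\|_Y^2.$$

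By (3) and (19), $\mathbb Ee^{\langle f(x),\xi\rangle}\le1+\|a\|^2/(2N)$. Independence yields (22).

The unit sphere of $\mathbb R^k$ has a $\frac12$-net with at most $5^k$ points. Hence (20) and (22) imply

$$\mathbb P[\|\Xi\|>\varrho]\le5^ke^{-\varrho^2/8}\le e^{-\varrho^2/9}.\tag{23}$$

*Step 3. Reduction to a quadratic form.* Suppose that the second subsample is regular and that $\|\Xi\|\le\varrho$. Then $\pm(T_1-T_0)\le6\delta S$. The normal equations read

$$\hat\vartheta=\vartheta+\Gamma^{-1}(\varsigma_1\Xi+d),\qquad\Gamma_{jj'}=\langle T_1\psi_j,\psi_{j'}\rangle,\qquad d_j=\langle(T_1-T_0)f_\perp,\psi_j\rangle.$$

Here $\|\Gamma-\mathrm{Id}\|\le6\delta$ and, by (21), $\|d\|\le6\delta\sqrt\lambda\,\|f_\perp\|_{\mathcal H}\le C\delta\sqrt\varepsilon$. Put

$$U=\varsigma_1^{-1}(W-\mathrm{Id})\vartheta+W\Xi.$$

Since $\varsigma_1\varrho\le C\sqrt{\varepsilon/\delta}$, we get $\|W\hat\vartheta-\vartheta-\varsigma_1U\|\le C\sqrt{\delta\varepsilon}$. By (3) and (19),

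$$\mathcal E[\hat f_{\mathbf z}]-\mathcal E[f_{\mathcal H}]\le(1+3\delta)\big(\|W\hat\vartheta-\vartheta\|^2+\lambda\|f_\perp\|_{\mathcal H}^2\big).$$

An excess risk above $\varepsilon$ therefore forces

$$\varsigma_1^2\|U\|^2+\lambda\|f_\perp\|_{\mathcal H}^2>(1-C\sqrt\delta)\varepsilon.\tag{24}$$

*Step 4. The exponential moment.* By (13) and (21), $\|(W-\mathrm{Id})\vartheta\|^2\le C\varepsilon$. So $\|\Xi\|\le\varrho$ implies $\|U\|\le2\varrho$. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^k$. When $\|U\|\le2\varrho$, (20) gives

$$\mathbb E_\zeta\big[e^{\sqrt u\langle\zeta,U\rangle}\mathbf 1_{\{\|\zeta\|\le4\varrho\}}\big]=e^{u\|U\|^2/2}\,\mathbb P_\zeta\big[\|\zeta+\sqrt u\,U\|\le4\varrho\big]\ge\tfrac12e^{u\|U\|^2/2}.$$

Integrate over the data and apply (22) with $a=\sqrt u\,W\zeta$. We obtain

$$\begin{aligned}\mathbb E\big[e^{u\|U\|^2/2}\mathbf 1_{\{\|\Xi\|\le\varrho\}}\big]&\le2\prod_j(1-uw_j^2)^{-1/2}\exp\Big(\frac{u(1-w_j)^2\vartheta_j^2}{2\varsigma_1^2(1-uw_j^2)}\Big)\\&=2\exp\Big(\frac u2\widehat{\mathcal N}_u(\lambda)+\frac u{2\varsigma_1^2}\sum_js_j\vartheta_j^2\Big).\end{aligned}$$

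The equality uses the identity in (13), which is the reason for the choice (4). By Markov's inequality and (21), the probability that (24) holds and $\|\Xi\|\le\varrho$ is at most

$$2\exp\big(-\widehat F(u,\lambda)+C\sqrt\delta\,\ell\varepsilon\big),\qquad\widehat F(u,\lambda)=\frac{\ell u}{2\sigma^2}\Big(\varepsilon-R\lambda^c-\frac{\sigma^2\widehat{\mathcal N}_u(\lambda)}\ell\Big).\tag{25}$$

*Step 5. The empirical choice of parameters.* The function $\widehat F$ vanishes at $u=0$ and is nonpositive when $R\lambda^c\ge\varepsilon$. Thus the chosen pair maximizes it on all of $[0,1]\times[\mu,\infty)$.

In (5) and (6) it suffices to consider pairs $(u',\lambda')$ with $R\lambda'^c\le\varepsilon$. For such a pair put $\lambda''=(1+2\delta)\max(\lambda',\mu)$. If $\hat t_n>\lambda''$, then (19) gives $t_n>\mu$, and hence $\hat t_n\le(1+2\delta)t_n$. Consequently,

$$\widehat{\mathcal N}_{u'}(\lambda'')\le\mathcal N_{u'}(\lambda'),\qquad R\lambda''^c\le R\lambda'^c+C\delta\varepsilon.$$

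It follows that $\widehat F(u,\lambda)\ge\mathcal I_\ell(\nu,\varepsilon)-C\delta\ell\varepsilon$.

It remains to add (23), (25), and the probabilities that the subsamples are not regular. By Proposition 4 and (16), every term other than (25) is at most $e^{-\mathcal I_\ell(\nu,\varepsilon)}$. Numerical factors can be absorbed in the exponent because $\sqrt\delta\,\ell\varepsilon\to\infty$. $\square$

### 5.3. *Minimax Lower Bound*

We first construct distributions whose log-likelihood is almost quadratic. We then compare a mixture of them with an auxiliary law under which every estimator fails.

Fix an admissible $\nu$ and a constant $B$. Let $I_0=\{n:t_n\ge\mu\}$ and

$$\varsigma^2=\sigma^2/\ell,\qquad\mathcal B=\{\theta\in\mathbb R^{I_0}:\|\theta\|^2\le B\ell\varepsilon\},\qquad f_\theta=\varsigma\sum_{n\in I_0}\theta_n\varphi_n.$$

**Proposition 5.** *Under the assumption of Theorem 2, for small $\varepsilon$ there are distributions $\rho_\theta$, $\theta\in\mathcal B$, with marginal $\nu$, which satisfy Hypothesis 2 with $f_{\mathcal H}=f_\theta$. Given regular inputs $\mathbf x$, let $P_\theta$ be the conditional law of $\mathbf y$. There is a statistic $Z\in\mathbb R^{I_0}$ such that:*

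(i) *$\big|\log(dP_\theta/dP_0)-\langle Z,\theta\rangle+\|\theta\|^2/2\big|\le C\delta\|\theta\|^2$.*

(ii) *Under $P_\theta$ we have $Z=\theta+d_\theta+A_\theta\zeta$, where $d_\theta$ and $A_\theta$ are deterministic, $\|d_\theta\|\le C\delta\|\theta\|$ and $\|A_\theta A_\theta^*-\mathrm{Id}\|\le C\delta$. The entries of $\zeta$ are independent and centered, with variance one and fourth moment at most three.*

(iii) *$\int e^{\langle Z,a\rangle}dP_0\le e^{(1+C\delta)\|a\|^2/2}$ for every $a\in\mathbb R^{I_0}$.*

*Proof.* Suppose first that $Y=\mathbb R$. By (11) and (12), $|f_\theta(x)|\le\delta\sigma$ almost everywhere. Put $\sigma'=(1-\delta)\sigma$, and let $y=\pm\sigma'$ with conditional probabilities $(1\pm f_\theta(x)/\sigma')/2$. The conditional mean is $f_\theta(x)$ and $|\xi|\le\sigma\le\sigma_*$, so (2) holds. The likelihood ratio is $\prod_i(1+y_if_\theta(x_i)/\sigma'^2)$.

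In the other case put $\sigma'=\sigma$. Let $y-f_\theta(x)$ be $\sigma$ times a standard Gaussian vector of the finite-dimensional space $\operatorname{span}\{\varphi_n(x):n\in I_0\}$. This law is measurable in $x$ by the Gram–Schmidt procedure, and Hypothesis 2 holds by assumption.

In both cases define

$$Z_n=\frac\varsigma{\sigma'^2}\sum_i\langle y_i,\varphi_n(x_i)\rangle,\qquad G_{nn'}=\frac{\sigma^2}{\sigma'^2}\langle T_{\mathbf x}\varphi_n,\varphi_{n'}\rangle.$$

Regularity gives $\|G-\mathrm{Id}\|\le C\delta$. The log-likelihood ratio is $\langle Z,\theta\rangle-\frac12\langle G\theta,\theta\rangle$ in the Gaussian case. In the two-valued case, $\log(1+t)=t-\frac12t^2(1+O(t))$ gives the same expression with the quadratic term multiplied by $1+O(\delta)$. This proves (i).

The mean of $Z$ is $G\theta$, and its covariance lies between $(1-C\delta^2)G$ and $G$. Taking for $\zeta$ the standardized noise coordinates proves (ii). Under $P_0$ these coordinates are Gaussian variables or symmetric signs, which proves (iii). $\square$

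*Proof of Theorem 2.* Fix an estimator, and let $\varsigma\hat\theta_n$ be its coefficient on $\varphi_n$ in $L^2(\nu;Y)$. Fix $0<\eta<1/8$ and $\bar\tau\ge\tau_1/\eta$. In this proof $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and $\bar\tau$, but the constants $C$ do not. All bounds are uniform in the estimator and in the regular inputs. For (i) it is enough to find $\rho\in\mathcal P$ with marginal $\nu$ and failure probability at least $\exp(-\mathcal I_\ell(\nu,\varepsilon)-C\eta\ell\varepsilon)$.

*Step 1. The case $\varepsilon>\bar\tau a_\ell$.* Consider the two parameters $\pm\theta$ supported on $n=1$ with $\varsigma^2\theta_1^2=(1+\delta)\varepsilon$. They satisfy the source condition because $t_1\ge\alpha$. Every estimate has excess risk above $\varepsilon$ for at least one of them. By Proposition 5, $P_0[|Z_1|\le2]\ge\frac12$. So for regular inputs the two failure probabilities add up to at least

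$$\int\min(dP_\theta,dP_{-\theta})\ge\tfrac12\exp\Big(-2|\theta_1|-(1+C\delta)\frac{\theta_1^2}2\Big)=\exp\Big(-\frac{\ell\varepsilon}{2\sigma^2}-o(\ell\varepsilon)\Big).$$

Proposition 4 and (16) settle this case. From now on $\varepsilon\le\bar\tau a_\ell$, so $\ell\varepsilon$ has order $m$.

*Step 2. Choice of $u$ and $\lambda$.* For $0\le u<1$ and $\lambda>0$, put $s_n=(\lambda/t_n)^c$ and $w_n=w(u,s_n)$, and define $p_n,v_n,\tilde p_n$ by (14). Let $\lambda(u)$ solve

$$\varsigma^2\sum_ns_n\tilde p_n=(1-2\eta)R\lambda^c.\tag{26}$$

After division by $\lambda^c$, the left side is continuous in $(u,\lambda)$. It decreases strictly from $\infty$ to $0$ as $\lambda$ runs over $(0,t_1)$. Thus $\lambda(u)$ is unique and continuous in $u$.

The eigenvalue condition gives

$$\big\lfloor(\alpha/\lambda)^{1/b}s^{1/q}\big\rfloor\le\#\{n:s_n\le s\}\le(\beta/\lambda)^{1/b}s^{1/q}.\tag{27}$$

By (15), $w_n(1-w_n)\le s_n\tilde p_n\le\mathbf 1_{\{s_n<1\}}$. The upper bound and (26) give $\lambda(u)\le C\lambda_\ell$. For a small constant $s_\circ$, at least $\lambda^{-1/b}/C$ indices then have $s_\circ<s_n\le\frac14$. By (13), each of them has $w_n(1-w_n)\ge s_\circ/2$. Using (26) again, we conclude that

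$$c_1\lambda_\ell\le\lambda(u)\le C\lambda_\ell,\tag{28}$$

where $c_1>0$ depends only on the prior.

Let $D(u)=\varsigma^2\sum_nv_n$, evaluated at $\lambda(u)$. If $s_n\le1-u\le\frac14$, then (13) gives $w_n\ge\frac12$ and $1-uw_n\le4(1-u)$. For fixed such $u$ and small $\varepsilon$, (27) and (28) therefore give

$$D(u)\ge a_\ell(1-u)^{1/q-1}/C.$$

Since $q>1$, there is $u_1<1$, independent of $\varepsilon$, $\ell$ and $\nu$, such that $D(u_1)\ge2\varepsilon$. If $D(0)\ge(1+3\eta)\varepsilon$, take $u=0$. Otherwise use continuity to take $u\le u_1$ with $D(u)=(1+3\eta)\varepsilon$. Fix this $u$ and $\lambda=\lambda(u)$.

Let $I=\{n:s_*\le s_n<1\}$. All terms of the sums $\sum_nv_n$, $\sum_ns_n\tilde p_n$ and $\sum_nh(u,s_n)$ are at most $1/(1-u_1)$. By (27), we can fix $s_*>0$ so that restricting any of these sums to $I$ lowers it by at most

$$\eta\min(\varepsilon,R\lambda^c)/\varsigma^2.\tag{29}$$

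We have $I\subset I_0$ and $|I|=O(m)$. On $I$ the numbers $p_n,v_n,\tilde p_n$ are positive and $O(1)$, because $w_n\le1-s_*$. Choose $B$ so that $\sum_Ip_n$ and $\sum_I\tilde p_n$ are at most $B\ell\varepsilon/2$.

Vectors are now indexed by $I$, and parameters are extended by zero outside $I$. We write $W=\operatorname{diag}(w_n)$. The distribution $\rho_\theta$ belongs to $\mathcal P$ for all $\theta$ in

$$\Theta=\Big\{\theta\in\mathcal B\cap\mathbb R^I:\varsigma^2\sum_Is_n\theta_n^2\le R\lambda^c\Big\}.$$

*Step 3. Two laws for $(\theta,\mathbf y)$.* Fix regular inputs. Let $\phi_a$ denote the centered Gaussian density with covariance $\operatorname{diag}(a_n)$. The first law is the subprobability measure

$$\mathsf M(d\theta,d\mathbf y)=\mathbf 1_\Theta(\theta)\,\phi_{\tilde p}(\theta)\,d\theta\,P_\theta(d\mathbf y).$$

The second law $\mathsf Q$ is generated in three stages. Draw $\theta'$ from $\phi_p$ conditioned on $\mathcal B$. Draw $\mathbf y$ from $P_{\theta'}$. Finally, draw $\theta$ from $\phi_v(\,\cdot-WZ)$.

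Define

$$J(z)=\int e^{\langle z,\theta'\rangle-\|\theta'\|^2/2}\phi_p(\theta')\,d\theta'=\prod_I(1-w_n)^{1/2}e^{w_nz_n^2/2}.$$

Expanding the squares and using (15) and $1/v_n=1/w_n-u$, we find

$$\frac{J(z)\,\phi_v(\theta-Wz)}{e^{\langle z,\theta\rangle-\|\theta\|^2/2}\,\phi_{\tilde p}(\theta)}=\exp\Big\{\frac u2\Big(\|\theta-Wz\|^2-\sum_Is_n\theta_n^2-\sum_Ih(u,s_n)\Big)\Big\}.\tag{30}$$

The set $\mathcal B$ has $\phi_p$-measure at least $\frac12$. By Proposition 5(i), the $\mathsf Q$-density of $\mathbf y$ with respect to $P_0$ is thus at most $e^{o(m)}J(Z)$. Applying the same proposition to $\mathsf M$, we obtain on $\{\theta\in\Theta\}$

$$\log\frac{d\mathsf Q}{d\mathsf M}\le\frac u2\Big(\|\theta-WZ\|^2-\sum_Is_n\theta_n^2-\sum_Ih(u,s_n)\Big)+o(m).\tag{31}$$

*Step 4. Typical behavior under $\mathsf Q$.* The vector $\chi=\theta-WZ$ has density $\phi_v$ and is independent of $\mathbf y$. Let $e$ be a unit vector parallel to $WZ-\hat\theta$, chosen arbitrarily if this difference vanishes. Then $\|\theta-\hat\theta\|^2\ge\|\chi\|^2-\langle\chi,e\rangle^2$ and $\mathbb E\langle\chi,e\rangle^2=O(1)$. By Chebyshev's inequality, in $\mathsf Q$-probability,

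$$\|\theta-WZ\|^2=\sum_Iv_n+o(m),\qquad\|\theta-\hat\theta\|^2\ge\sum_Iv_n-o(m).\tag{32}$$

Next take weights $0\le k_n\le1$. Given $\theta'$, Proposition 5(ii) gives $\theta=W(\theta'+d_{\theta'}+A_{\theta'}\zeta)+\chi$. The conditional mean of $\sum_Ik_n\theta_n^2$ is therefore

$$\sum_Ik_n\big(w_n^2\theta_n'^2+w_n^2+v_n\big)+o(m).$$

Its conditional variance is $O(m)$. Indeed, the linear part has variance $O(\|\theta'\|^2)$. The quadratic part has a matrix of norm $O(1)$ and rank $O(m)$, and by the fourth moment bound its variance is at most twice the squared Hilbert–Schmidt norm of that matrix. Applying Chebyshev's inequality also to $\theta'$, and recalling (14), we get in $\mathsf Q$-probability

$$\sum_Ik_n\theta_n^2=\sum_Ik_n\tilde p_n+o(m).\tag{33}$$

Use (33) with $k_n=1$ and with $k_n=s_n$, together with (26), (29) and (32). With $\mathsf Q$-probability tending to one,

$$\begin{gathered}\theta\in\Theta,\qquad\varsigma^2\|\theta-\hat\theta\|^2>\varepsilon,\\\varsigma^2\sum_Is_n\theta_n^2\ge(1-4\eta)R\lambda^c,\qquad u\varsigma^2\|\theta-WZ\|^2\le u(1+4\eta)\varepsilon.\end{gathered}\tag{34}$$

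*Step 5. Proof of* (i). On the event (34) the estimator fails. On the same event, (28), (29) and (31) give

$$\log\frac{d\mathsf Q}{d\mathsf M}\le\frac u{2\varsigma^2}\big(\varepsilon-R\lambda^c-\varsigma^2\mathcal N_u(\lambda)\big)+C\eta\ell\varepsilon\le\mathcal I_\ell(\nu,\varepsilon)+C\eta\ell\varepsilon.$$

The failure event therefore has $\mathsf M$-measure at least $\frac12\exp(-\mathcal I_\ell(\nu,\varepsilon)-C\eta\ell\varepsilon)$. Integrate over the regular inputs. The mixing measure $\mathbf 1_\Theta\phi_{\tilde p}$ has mass at most one and does not depend on the inputs, so some $\theta\in\Theta$ has the required failure probability.

*Step 6. Proof of* (ii). After renaming $\eta$, assume $\varepsilon\le(1-5\eta)r_\ell(0,\nu)$. By Proposition 2, Step 2 applies. At $u=0$ we have $v_n=w_n$ and $\tilde p_n=p_n$, and (26) gives

$$D(0)=(1-2\eta)R\lambda^c+\varsigma^2\sum_nw_n^2\ge(1-2\eta)r_\ell(0,\nu).$$

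So Step 2 selects $u=0$, and (29) gives $\varepsilon\le(1-\eta)\varsigma^2\sum_Iw_n$.

For $\chi$ with density $\phi_w$ and any vector $a$, we have $\mathbb Ee^{-\eta\|\chi+a\|^2/2}\le\prod_I(1+\eta w_n)^{-1/2}$. Markov's inequality then gives

$$\mathbb P\big[\varsigma^2\|\chi+a\|^2\le\varepsilon\big]\le\exp\Big(-\frac{\eta^2}4\sum_Iw_n\Big)\le e^{-\eta^2\ell\varepsilon/(4\sigma^2)}.$$

By Proposition 5(i) and (30), $\mathsf M\le e^{o(m)}J(Z)\,\phi_w(\theta-WZ)\,d\theta\,P_0(d\mathbf y)$. By Proposition 5(iii),

$$\int J(Z)\,dP_0\le\int e^{C\delta\|\theta\|^2}\phi_p(\theta)\,d\theta=e^{o(m)}.$$

Thus the success event has $\mathsf M$-measure at most $\exp(-\eta^2\ell\varepsilon/(4\sigma^2)+o(m))$. The mass of $\mathsf M$ tends to one by Chebyshev's inequality, and Proposition 4 controls the irregular inputs. This proves (ii). $\square$

*Proof of Theorem 3.* The estimator of Theorem 1 does not depend on $\nu$, so the first formula follows from Theorems 1 and 2(i). Item (i) follows from (16). Under the assumption of item (ii), Proposition 2 gives $\inf_\nu\mathcal I_\ell(\nu,\varepsilon)=mE(\varepsilon/a_\ell)+o(m)$. It also gives $r_\ell(0,\nu)\sim\tau_0a_\ell$ for the marginal in that assumption, so the last assertion follows from Theorem 2(ii). $\square$

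### 5.4. *Lower Bound for the RLS Algorithm*

*Proof of Theorem 4.* Use Steps 2–4 above with $\varepsilon=\tau a_\ell$, taking $\underline\tau\le\tau\le\bar\tau$. We show that under $\mathsf Q$ the RLS estimator makes an additional error outside $I$.

Fix $c_2>0$ so small that $I'=\{n:c_2\lambda_\ell\le t_n\le c_1\lambda_\ell\}$ has at least $m$ elements for large $\ell$. By (28), $I'$ is disjoint from $I$, and $I'\subset I_0$. Since $\theta'$ vanishes on $I'$, Proposition 5(ii) and the variance bound of Step 4 give $\sum_{I'}Z_n^2\ge m/2$ with $\mathsf Q$-probability tending to one.

Let $g_{\mathbf z}=\ell^{-1}\sum_iK_{x_i}y_i$ and $S=T+\lambda'$, so that $f_{\mathbf z}^{\lambda'}=(T_{\mathbf x}+\lambda')^{-1}g_{\mathbf z}$. The variable $\operatorname{Tr}(S^{-1}T_{\mathbf x})$ has mean $\sum_nt_n/(t_n+\lambda')=O(m)$. Restrict attention to regular inputs for which it is at most twice its mean. They have probability at least $\frac13$. For these inputs, under $P_{\theta'}$ with $\theta'\in\mathcal B$,

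$$\mathbb E\|S^{-1/2}g_{\mathbf z}\|_{\mathcal H}^2\le\|S^{-1/2}T_{\mathbf x}f_{\theta'}\|_{\mathcal H}^2+\varsigma^2\operatorname{Tr}(S^{-1}T_{\mathbf x})=O(a_\ell).$$

Since $\lambda'\ge\mu$, regularity gives, in $\mathsf Q$-probability,

$$\|f_{\mathbf z}^{\lambda'}-S^{-1}g_{\mathbf z}\|_\nu\le2\delta\|S^{-1/2}g_{\mathbf z}\|_{\mathcal H}=o(\sqrt{a_\ell}).$$

The coefficient of $S^{-1}g_{\mathbf z}$ on $\varphi_n$ is $(1-\delta)^2\varsigma Z_n\,t_n/(t_n+\lambda')$. On $I'$ we have $t_n/(t_n+\lambda')\ge c_2/(c_2+A)$. So, with $\mathsf Q$-probability tending to one, the coordinates in $I'$ contribute at least $\Delta a_\ell$ to $\|f_{\mathbf z}^{\lambda'}-f_\theta\|_\nu^2$, where

$$\Delta=\frac{\sigma^2c_2^2}{4(c_2+A)^2}.$$

Intersect this event with (34), repeat Step 5, and let $\eta\to0$. $\square$

## 6. Conclusion

We have determined the exponential decay of the confidence function of kernel regression, for every admissible marginal and for small accuracies of at least the minimax order. The exponent depends on the kernel and the marginal only through the effective dimensions $\mathcal N_u$. These can be estimated from a vanishing fraction of the inputs without changing the exponent.

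The result has some limits. The finite-dimensional case $b=\infty$ is not treated, and $c=1$ requires an embedding condition. For $\dim Y>1$ the upper bound applies to the priors of [2], but the matching lower bound is proved for the directional noise condition (2). Below Pinsker's bound we show that the probability of success is exponentially small, without finding its exact exponent. Finally, the optimal filter depends on $\varepsilon$, and we do not know whether one estimator can attain $E(\tau)$ for all $\tau$ simultaneously.

## References

[1] G. Blanchard and N. Mücke, Optimal rates for regularization of statistical inverse learning problems, *Found. Comput. Math.* **18** (2018), 971–1013.

[2] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.* **7** (2007), 331–368.

[3] C. K. Carter, G. K. Eagleson, and B. W. Silverman, A comparison of the Reinsch and Speckman splines, *Biometrika* **79** (1992), 81–91.

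[4] R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov, Approximation methods for supervised learning, *Found. Comput. Math.* **6** (2006), 3–58.

[5] S. Fischer and I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, *J. Mach. Learn. Res.* **21** (2020), no. 205.

[6] E. A. Haroutunian, Bounds for the exponent of the probability of error for a semicontinuous memoryless channel, *Problemy Peredachi Informatsii* **4**(4) (1968), 37–48.

[7] D. Hsu, S. M. Kakade, and T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.* **17** (2012), no. 52.

[8] A. Korostelev, A minimaxity criterion in nonparametric regression based on large-deviations probabilities, *Ann. Statist.* **24** (1996), 1075–1083.

[9] J. Lin, A. Rudi, L. Rosasco, and V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, *Appl. Comput. Harmon. Anal.* **48** (2020), 868–890.

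[10] W. Lu, J. Ding, H. Zhang, and Q. Lin, On the Pinsker bound of inner product kernel regression in large dimensions, arXiv:2409.00915.

[11] T. Ma, K. A. Verchand, and R. J. Samworth, High-probability minimax lower bounds, arXiv:2406.13447.

[12] A. Meister, Asymptotic equivalence of functional linear regression and a white noise inverse problem, *Ann. Statist.* **39** (2011), 1471–1495.

[13] D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, and Z. Li, Optimal rates for vector-valued spectral regularization learning algorithms, arXiv:2405.14778.

[14] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, *Statist. Probab. Lett.* **127** (2017), 111–119.

[15] M. Mollenhauer, N. Mücke, D. Meunier, and A. Gretton, Regularized least squares learning with heavy-tailed noise is minimax optimal, arXiv:2505.14214.

[16] M. Nussbaum, Spline smoothing in regression models and asymptotic efficiency in $L_2$, *Ann. Statist.* **13** (1985), 984–997.

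[17] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16** (1980), 120–133.

[18] C. E. Shannon, Probability of error for optimal codes in a Gaussian channel, *Bell System Tech. J.* **38** (1959), 611–656.

[19] V. Spokoiny and M. Zhilova, Sharp deviation bounds for quadratic forms, *Math. Methods Statist.* **22** (2013), 100–113.

[20] I. Steinwart, D. Hush, and C. Scovel, Optimal rates for regularized least squares regression, in *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[21] V. N. Temlyakov, Approximation in learning theory, *Constr. Approx.* **27** (2008), 33–74.

[22] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* **8** (2015), 1–230.

[23] H. Zhang, Y. Li, and Q. Lin, On the optimality of misspecified spectral algorithms, arXiv:2303.14942.
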